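# Approximating the Minimum Cut Bound for Project Scheduling Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lagrangian lower bound on the makespan of a resource-constrained project can be computed by minimum cuts, and it equals the value of the strong time-indexed linear programming relaxation. It is known that this bound can approach 3/2 times the value of the cheaper, weak relaxation. We ask how large the factor can be, and whether any other cheap bound comes closer. For feasible instances with $n$ jobs, constant resource profiles, and minimal and maximal time lags, the worst-case factor is $n/2+o(n)$ for every fixed number of resources, and $n-O(1)$ if that number is unrestricted. For binary encoded data, these are also the thresholds for approximating the Lagrangian bound in polynomial time. A closed formula attains them, whereas the factors $n/2-c$ and $n-c$ are EXPTIME-hard to achieve, for some constant $c$. This holds even for a fixed number of jobs, when an optimal schedule is easy to find. Without deadlines the factor is at most 3. Yet, for every $\delta>0$, an additive error below $T^{1-\delta}$ in the time horizon $T$ is EXPTIME-hard to achieve, even with ordinary precedence constraints.

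## 1 Introduction

We study lower bounds on the makespan of a project whose jobs are linked by time lags and share renewable resources. Two time-indexed linear programming relaxations are in common use. The weak one, due to Pritsker, Watters, and Wolfe (1969), imposes each time lag on the average start times only. The strong one, due to Christofides, Alvarez-Valdés, and Tamarit (1987), imposes it period by period. Möhring, Schulz, Stork, and Uetz (2003) approach the value of the strong relaxation through its Lagrangian dual, with one minimum cut computation per iteration. We therefore call this value the *minimum cut bound*.

In their experiments, the Lagrangian approach improves on the weak relaxation by at most 6.5%. Their Observation 1 shows that the ratio of the two relaxations can approach $3/2$, using one resource and time windows. This raises two questions. How large can the ratio be? And since the minimum cut digraph grows with the time horizon, can an algorithm that avoids this growth come closer than the weak relaxation does?

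The two questions have the same answer. For feasible instances with $n$ jobs, time windows, and constant resource profiles, the factor is asymptotically $n/2$ when the number of resources is fixed, and $n$ when it is not. The critical path length and the total resource consumption already achieve these factors. Neither the weak relaxation nor any deterministic algorithm that is polynomial in the binary input length is asymptotically better. The latter statement needs no complexity assumption.

Section 2 interprets the strong relaxation in terms of random schedules and treats projects without deadlines. Section 3 determines the worst-case ratio. Section 4 extends the lower bounds to arbitrary algorithms. Related work is discussed at the beginning of each of these sections.

## 2 The Two Time-Indexed Relaxations

That the strong relaxation dominates the weak one is well known; see Sankaran, Bricker, and Juang (1999). Artigues (2017) and Bianco and Caramia (2017) establish dominance and equivalence relations for further time-indexed models. Cohen, Kress, Nehrke, Pesch, and Shtern (2026) compare the two relaxations computationally within branch-and-bound. We are not aware of an earlier upper bound on their ratio, or of a lower bound beyond $3/2$.

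There are $n$ real jobs $1,\dots,n$ with integral processing times $p_j\ge0$. Artificial jobs $0$ and $n+1$ of length zero mark the start and the end of the project. A schedule $S$ is *time-feasible* if $S_0=0$ and $S_j\ge S_i+d_{ij}$ for all time lags $(i,j)\in L$, where the $d_{ij}$ are integers. The lags always include $S_j\ge0$ and $S_{n+1}\ge S_j+p_j$. A lag $(j,0)$ is called a *deadline*.

There are $\kappa\ge1$ resources. Resource $k$ has constant capacity $R_k$, of which job $j$ occupies $r_{jk}$ units during $[S_j,S_j+p_j)$. A time-feasible schedule that respects the capacities is *feasible*. As in Möhring et al. (2003), the input contains a horizon $T$, and *we assume throughout that a feasible schedule of makespan at most $T$ exists*.

Let $e_j$ be the earliest start time that the lags allow for job $j$. We write

$$C:=e_{n+1},\qquad E:=\max_k\ \sum_j r_{jk}p_j/R_k,\qquad M:=\max\{C,\,E/2\},$$

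and assume $C>0$. Thus $C$ is the critical path bound, and $M$ is computable in polynomial time.

### 2.1 Linear programming formulations

Both relaxations have variables $x_{jt}\ge0$, where $t$ ranges over the integers between the earliest and the latest start time of job $j$. Let $F_j(t):=\sum_{t'\le t}x_{jt'}$. Both minimize $\sum_t t\,x_{n+1,t}$ subject to $\sum_t x_{jt}=1$ for all $j$, and

$$\sum_j r_{jk}\bigl(F_j(t)-F_j(t-p_j)\bigr)\le R_k\qquad\text{for all }k,t. \tag{1}$$

For each $(i,j)\in L$, the strong relaxation adds (2) and the weak relaxation adds (3):

$$F_j(t+d_{ij})\le F_i(t)\qquad\text{for all }t, \tag{2}$$

$$\sum_t t\,(x_{jt}-x_{it})\ge d_{ij}. \tag{3}$$

We denote the optimal values by $LB_s$ and $LB_w$. Then

$$M\le LB_w\le LB_s. \tag{4}$$

Only $LB_w\ge E/2$ needs an argument. Take a resource that attains $E$. Its relative load is a function on $[0,\infty)$ that is bounded by $1$ and has integral $E$, so its center of gravity is at least $E/2$. This center is a weighted average of the mean midpoints of the jobs. By (3), none of these exceeds the objective value.

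### 2.2 Random schedules

A *random schedule* is a probability distribution on time-feasible schedules with real start times and makespan at most $T$. It is *admissible* if the expected load of every resource is within its capacity at all times. The following is a form of the known integrality of system (2).

**Lemma 1.** *$LB_s$ is the minimal expected makespan of an admissible random schedule. Every solution $x$ of the strong relaxation satisfies $x_{jt}=\Pr[S_j=t]$ for some integral admissible random schedule $S$.*

*Proof.* Let $U$ be uniform on $(0,1)$. Given $x$, put $S_j:=\min\{t:F_j(t)\ge U\}$. This schedule has marginals $x$, and it is time-feasible by (2).

Conversely, let $S$ be admissible and independent of $U$, and put $S'_j:=\lfloor S_j+U\rfloor$. This preserves the lags, the horizon, and the expected start times. Almost surely, job $j$ is in process in period $t$ of $S'$ if and only if it is in process at time $t+1-U$ in $S$. Hence the marginals of $S'$ satisfy (1) and (2). □

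In particular, multiplying all time data by a positive integer multiplies $LB_s$ by that integer.

The *delay* of job $j$ is $D_j:=S_j-e_j\ge0$. Since $e_j+p_j\le C$, job $j$ is processed within $[D_j,D_j+C)$. The makespan is $C+D_{n+1}$.

**Lemma 2.** *Let $\varphi$ be non-decreasing and 1-Lipschitz with $\varphi(0)=0$. Replacing every delay $D_j$ by $\varphi(D_j)$ preserves time-feasibility and postpones no job.*

*Proof.* A lag reads $D_i-D_j\le e_j-e_i-d_{ij}$, and the right-hand side is non-negative. Moreover, $\varphi(D_i)-\varphi(D_j)\le\max\{0,D_i-D_j\}$ and $\varphi(D_j)\le D_j$. □

### 2.3 Projects without deadlines

The next result uses a random initial delay, as Leighton, Maggs, and Rao (1994) do for job shops.

**Observation 1.** *If there are no deadlines, then $LB_s\le C+E\le3M$. If also $T\ge C+E$, then $LB_s\le C+E/2\le2M$.*

*Proof.* The case $E=0$ is trivial. If $T<C+E$, use $LB_s\le T$. Otherwise give all jobs except job $0$ the same delay, uniform on $[0,E]$. At any time, job $j$ is in process with probability at most $p_j/E$. So this random schedule is admissible. □

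The ratio can approach $5/4$ in this setting. Take $2p$ unit jobs that share a single machine, and one job of length $p$ that needs no resource. Spreading the unit jobs uniformly over $2p$ periods gives $LB_w\le p+1/2$. Averaging $S_{n+1}\ge\max\{p,S_j+1\}$ over the unit jobs gives $LB_s\ge\frac1{2p}\sum_{t=1}^{2p}\max\{p,t\}>5p/4$.

## 3 The Worst-Case Ratio with Time Windows

Gafarov, Lazarev, and Werner (2010) study how far various lower bounds can be from the optimal makespan. Here we compare the two relaxations with each other. Our constructions borrow one feature of the $3/2$-example of Möhring et al. (2003): a fixed job that saturates a resource shuts out even a job with a tiny requirement.

Let $G_\kappa(n)$ be the supremum of $LB_s/LB_w$ over all instances with $n$ real jobs and $\kappa$ resources, and let $G(n):=\sup_\kappa G_\kappa(n)$.

**Theorem 1.** *For all $n\ge5$ and $\kappa\ge1$,*

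$$\Bigl\lfloor\frac{n-1}2\Bigr\rfloor\le G_\kappa(n)\le\frac n2+O\bigl(\kappa^{1/4}n^{3/4}\bigr)\qquad\text{and}\qquad n-3\le G(n)\le n.$$

*Both upper bounds hold even for the ratio $LB_s/M$.*

By (4), the upper bounds follow from Lemmas 3 and 5. The lower bounds are derived from Lemma 6.

### 3.1 Upper bounds

**Lemma 3.** *There is a feasible schedule of makespan at most $nC$.*

*Proof.* Take a feasible schedule and sort the delays of its real jobs. Apply Lemma 2 with a function $\varphi$ that vanishes up to the smallest of them, is constant beyond the largest, and turns every gap of length $g$ between consecutive ones into a gap of length $\min\{g,C\}$. The gaps of length at least $C$ divide the real jobs into groups. Each group is moved rigidly, and different groups are still processed at disjoint times. So the new schedule is feasible, and all its delays are at most $(n-1)C$. □

For the rest of this subsection we choose units such that $M=1$ and all $R_k=1$. Then $C\le1$ and $E\le2$. Spare capacity in one interval allows us to cut off the remainder of a schedule, at least with some probability.

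**Lemma 4.** *Let $\theta\ge0$ and $\alpha,\omega>0$ with $\pi:=\alpha\omega/2\le1$. Suppose that an admissible random schedule has expected loads at most $1-\alpha$ during $[\theta,\theta+\omega+1)$. Then there is an admissible random schedule with expected loads at most $1-\pi$ from time $\theta+\omega+1$ on. If $\pi=1$, then $LB_s\le\theta+\omega+1$.*

*Proof.* Independently of the schedule, and with probability $\pi$, draw $V$ uniformly from $[\theta,\theta+\omega]$ and replace each delay $D_j$ by $\min\{D_j,V\}$. This is time-feasible by Lemma 2.

Every job either keeps its position or starts at $e_j+V$. Jobs of the second kind are processed within $[\theta,\theta+\omega+1)$, and they contribute an expected load of at most $\pi E/\omega\le\alpha$. Hence the result is admissible. Whenever the replacement is made, the project ends by $\theta+\omega+1$. □

The constant $1/2$ arises because two kinds of jobs are needed to prevent this. Without short jobs the resources are not saturated. Without long jobs the saturated periods can be blurred by a small random shift. One of the two kinds comprises at most half of the jobs.

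**Lemma 5.** *$LB_s\le n/2+O(\kappa^{1/4}n^{3/4})$.*

*Proof.* By Lemma 3 we may assume $\kappa\le n$. Put

$$K:=2(n/\kappa)^{1/4}\ge2,\qquad \xi:=K^{-1},\qquad \lambda:=K^{-3}.$$

A real job is *short* if $p_j\le\lambda$, and *long* otherwise. Its *work* is $p_j\sum_k r_{jk}$. The total work is at most $2\kappa$.

Fix a feasible schedule. For $\theta\ge0$, let $N(\theta)$ be the set of real jobs with delay in $[\theta-1,\theta+7]$. It contains every job that is in process at some time in $[\theta,\theta+7]$. Call $\theta$ *calm* if $N(\theta)$ has at most $K$ jobs and total work at most $\lambda/2$.

Each job lies in $N(\theta)$ for a set of values $\theta$ of measure at most $8$. Hence the values that are not calm have measure at most $8n/K+32\kappa K^3$. If $\theta$ is calm, the long jobs of $N(\theta)$ together require at most $1/2$ of any resource.

*Case 1: at most $n/2$ jobs are short.* A given short job meets the interval $[\theta,\theta+1+\xi)$ for a set of values $\theta$ of measure at most $1+\xi+\lambda$. Hence there is a calm

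$$\theta\le n/2+O(n/K+\kappa K^3) \tag{5}$$

such that no short job meets this interval. The loads in it are at most $1/2$.

Lemma 4 with $\alpha=1/2$ and $\omega=\xi$ yields an admissible random schedule with expected loads at most $1-\xi/4$ from time $\theta+2$ on. A second application at $\theta+2$, with $\alpha=\xi/4$ and $\omega=8K$, gives $LB_s\le\theta+8K+3$.

*Case 2: at most $n/2$ jobs are long.* Choose a calm $\theta$ such that no job has its delay in $(\theta,\theta+\xi]$, and no long job has its delay in $(\theta,\theta+1+\xi]$. These two conditions exclude a set of measure at most $(n+1)\xi+(1+\xi)n/2$. So we may again assume (5).

Call a job *left* if its delay is at most $\theta$, and *right* otherwise. For $\sigma\in[0,\xi]$, start all right jobs $\sigma$ time units earlier. This is time-feasible by Lemma 2 with $\varphi(D)=\min\{D,\max\{\theta,D-\sigma\}\}$. After the shift,

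- all left jobs are complete by time $\theta+1$;
- all right jobs start after time $\theta$;
- all long right jobs start after time $\theta+1$.

Call $\sigma$ *bad* if it makes a short left job overlap a short right job. Both jobs then belong to $N(\theta)$. There are at most $K^2/4$ such pairs, and each accounts for a set of measure at most $2\lambda$. Thus the bad values have measure at most $\xi/2$. Draw $\sigma$ uniformly from the other values, so that its density is at most $2/\xi$.

A right job that is now in process at a time $t\in[\theta,\theta+6)$ belongs to $N(\theta)$. Therefore the expected load due to right jobs at such a time is at most $(\lambda/2)(2/\xi)\le1/2$.

We claim that this random schedule is admissible. Before $\theta$ only left jobs are in process, and they have not moved. From $\theta+1$ on only right jobs are in process, and they have moved rigidly. Now let $t\in[\theta,\theta+1)$. If a short left job is in process at $t$, then no right job is. Otherwise the left jobs and the right jobs each contribute at most $1/2$. This proves the claim.

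The expected loads during $[\theta+1,\theta+6)$ are at most $1/2$. Lemma 4 at $\theta+1$, with $\alpha=1/2$ and $\omega=4$, gives $LB_s\le\theta+6$.

In both cases the assertion follows from (5) and the choice of $K$. □

### 3.2 Lower bounds

We return to integral data. The idea is to magnify a difference of one period in the start time of a single job.

**Definition 1.** *A* switch *is an instance with one resource and horizon $B$, together with a real job $s$ and a time $\tau$. Its lags must force $S_s\le\tau$ and the completion of all real jobs by time $B$, and only the standard lags may involve the end job. It must have a feasible schedule with $S_s=\tau$. The switch is*

- locked *if $x_{s\tau}=1$ in every solution of the strong relaxation;*
- strongly open *if $x_{s\tau}=0$ in some solution of the strong relaxation;*
- weakly open *if $\sum_t t\,x_{st}\le\tau-1$ in some solution of the weak relaxation.*

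**Lemma 6.** *Let $m\ge1$ and $p\ge2$ be integers. A switch can be extended to an instance with horizon $T=B+(m+1)p$, either (a) by $2m$ jobs, or (b) by $m+1$ jobs and $m$ resources, so that the following holds. If the switch is locked, then $LB_s=T$. If it is strongly open, then $LB_s\le B+p+2m$. If it is weakly open, then $LB_w\le B+p+2m$.*

*Proof.* Multiply the capacity and all requirements of the switch by $mp$. Call its resource $0$, and its new capacity $R\ge mp$. All new jobs are released at time $B$.

Both variants have a unit job $u_0$ that requires $R$ units of resource $0$. It must be complete by $B+p$, and it obeys the lag

$$S_{u_0}\ge S_s+B+p-1-\tau.$$

Both also have jobs $v_1,\dots,v_m$ of length $p$. Job $v_j$ requires one unit of resource $0$ and must be complete by $B+(j+1)p$.

In variant (a) we add unit jobs $u_1,\dots,u_{m-1}$, each with requirement $R-1$. Job $u_j$ obeys $S_{u_j}\ge S_{v_j}+p-1$ and must be complete by $B+(j+1)p$.

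In variant (b) we add resources $1,\dots,m$ of capacity $R$. Job $v_j$ requires all of resource $j$ and one unit of each of the resources $1,\dots,j-1$.

The *late schedule* consists of a feasible schedule of the switch with $S_s=\tau$, together with $S_{v_j}=B+jp$ and $S_{u_j}=B+(j+1)p-1$. It is feasible and has makespan $T$.

Suppose that the switch is locked, and consider an integral admissible random schedule. Job $u_0$ surely saturates resource $0$ in period $B+p-1$. Hence $v_1$ surely starts at $B+p$. Assume that $v_1,\dots,v_{j-1}$ surely have their late positions. In (a), so do $u_1,\dots,u_{j-1}$, and the periods $B+ip-1$, $i=1,\dots,j$, are saturated. In (b), every period from $B+p-1$ to $B+jp-1$ is saturated on some resource that $v_j$ needs. Either way $v_j$ cannot start before $B+jp$, and its deadline fixes it there. By induction, $LB_s=T$.

Suppose that the switch is open in one of the two senses, and take a corresponding solution. Extend it to an *early solution* as follows. Start all $v_j$ at $B$, job $u_0$ at $B+p-2$, job $u_j$ at $B+p-1+j$ for $j\ge1$, and the end job at $B+p+m$. The extension has not changed the time windows of the real jobs of the switch. Hence the early solution satisfies all constraints of the respective relaxation except (1).

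Its loads are at most $R+m$. They exceed $R$ only on resource $0$ in period $B+p-2$, and on the new resources during $[B,B+p)$. In these places the late schedule has load zero. Since $(1-1/p)(R+m)\le R$, the combination of the early solution with weight $1-1/p$ and the late schedule with weight $1/p$ satisfies (1). Its value is at most $B+p+2m$. □

*Proof of the lower bounds in Theorem 1.* Consider three unit jobs and a resource of capacity $2$. One job requires two units and is fixed at time $1$. The other two, $s$ and $s'$, require one unit each and obey $0\le S_s\le2$ and $S_{s'}=S_s+1$. This is a switch with $\tau=2$ and $B=4$.

It is locked, because $S_s\in\{0,1\}$ would place $s'$ or $s$ in the saturated period. It is also weakly open: take $x_{s0}=x_{s2}=1/2$ and $x_{s'2}=1$. Lemma 6 gives

$$\frac{LB_s}{LB_w}\ge\frac{4+(m+1)p}{4+p+2m},$$

which tends to $m+1$ as $p\to\infty$. Variant (a) has $n=2m+3$ jobs, and variant (b) has $n=m+4$. Jobs of length zero and unused resources may be added freely. □

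## 4 From the Weak Relaxation to Arbitrary Algorithms

From now on all numbers are encoded in binary. An algorithm *approximates $LB_s$ within a factor $f$* if it returns a number between $LB_s/f$ and $LB_s$. The known inapproximability of the makespan by reduction from graph coloring says little about this task. Those instances have no deadlines, so Observation 1 applies to them.

That succinctly described periodic structures can be very hard goes back to Orlin (1985); see also Marathe, Hunt, Stearns, and Radhakrishnan (1998). EXPTIME-completeness with a binary time horizon is known for countdown games (Jurdziński, Laroussinie, and Sproston 2008) and for Markov decision processes (Balaji, Kiefer, Novotný, Pérez, and Shirmohammadi 2019). From Gottesman and Irani (2013) we take the idea of passing the input to a fixed, translation-invariant system through a single integer.

**Theorem 2.** *There are constants $c$ and $\gamma>0$ such that the following holds for every fixed $n\ge2c+2$. For instances with $n$ real jobs and time windows, it is EXPTIME-hard to approximate $LB_s$ within a factor $n/2-c$ if there is one resource, and within a factor $n-c$ if there are up to $n$ resources. No deterministic algorithm achieves either factor in time $T^\gamma$ times a polynomial in the input length.*

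**Theorem 3.** *There are constants $n_0$ and $\gamma>0$ such that the following holds for instances with one resource and at most $n_0$ jobs that form three chains of ordinary precedence constraints. For every fixed $\delta\in(0,1)$, it is EXPTIME-hard to distinguish $LB_s=C$ from $LB_s\ge C+T^{1-\delta}$. No deterministic algorithm approximates $LB_s$ within a factor $1+\varepsilon$ in time $\varepsilon^{-\gamma}$ times a polynomial in the input length.*

For fixed $n$, the optimal makespan can be computed in polynomial time by enumerating partial orders on the jobs (Bartusch, Möhring, and Radermacher 1988). Thus, on these instances, approximating the relaxation is provably harder than solving the scheduling problem. Both theorems rest on Lemma 7 below.

### 4.1 Pattern systems

**Definition 2.** *A* pattern system *consists of an integer $H\ge32$ and rules $(A_k,h_k,b_k)$, $k=1,\dots,\rho$. Here $h_k\ge1$ is an integer, $A_k\subseteq\{0,\dots,2H-h_k\}$ has at most four elements, and $b_k\in\{0,1,2\}$. The first rule is $(\{0,H\},H,1)$. An* $\varepsilon$-solution *is a vector $z(0),\dots,z(2H-1)\ge0$ with sum $H$ such that*

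$$\sum_{a\in A_k}z(a+t)\le b_k+\varepsilon\qquad\text{for all }k\text{ and }t=0,\dots,h_k-1. \tag{6}$$

*A* solution *is a $0$-solution.*

By the first rule, every solution satisfies $z\le1$.

Fix a binary language $\mathcal L$ that is EXPTIME-complete and decidable in time $2^{O(|w|)}$ on input $w$, but not in time $O(2^{|w|})$. Such a language exists by padding and the time hierarchy theorem.

**Lemma 7.** *From a word $w$ one can compute in polynomial time a pattern system with $\rho=O(1)$ and $H=2^{O(|w|)}$ that has a solution if $w\notin\mathcal L$, and no $H^{-4}$-solution if $w\in\mathcal L$.*

*Proof.* Goldwasser, Kalai, and Rothblum (2015) prove that every language in P has a public-coin interactive proof whose verifier uses logarithmic space and polynomial time. Such a verifier may toss fair coins, and it may request bits from a prover who sees all previous tosses. With the best prover, it accepts members with probability at least $2/3$ and non-members with probability at most $1/2$.

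Let $N$ be the integer with binary expansion $1w$. The unary language $\{1^N:w\in\mathcal L\}$ is in P. We simulate its verifier by a counter machine, storing the two halves of the work tape as integers (Minsky 1967). This gives a fixed program with counters $0,\dots,\nu-1$, which starts at instruction $q_0$ with $N$ in counter $0$ and zero in the others. The counter values and the number of steps stay below some $Q=2^{O(|w|)}$, where $Q\ge32$.

*The inequalities.* Read the counter values as the base-$Q$ digits of a number $t\in\{0,\dots,\Lambda-1\}$, where $\Lambda:=Q^\nu$. Changing counter $i$ by one changes $t$ by $Q^i$. A move out of this range counts as rejection. Let $\operatorname{val}(q,t)$ be the largest acceptance probability from instruction $q$ and contents $t$.

For each instruction $q$ we use two *tracks* of variables, $y_q(t)$ and $y'_q(t)$, and require $y'_q=y_q$. For each counter $i$ we use a track $g_i$ and require

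$$g_i(t)=1\ \ (t<Q^i),\qquad g_i(t)=0\ \ (Q^i\le t<Q^{i+1}),\qquad g_i(t+Q^{i+1})=g_i(t).$$

Thus $g_i$ indicates that counter $i$ is zero. We may assume that each instruction $q$ and its successors $q',q''$ are distinct. We impose the following inequalities for all $t$ for which they are defined.

| Instruction $q$ | Inequalities |
|---|---|
| accept | $y_q(t)\ge1$ |
| reject | none |
| add $\pm1$ to counter $i$, go to $q'$ | $y_q(t)\ge y_{q'}(t\pm Q^i)$ |
| the prover chooses $q'$ or $q''$ | $y_q(t)\ge y_{q'}(t)$ and $y_q(t)\ge y_{q''}(t)$ |
| a coin chooses $q'$ or $q''$ | $y_q(t)+y'_q(t)\ge y_{q'}(t)+y_{q''}(t)$ |
| go to $q'$ if counter $i$ is zero, else to $q''$ | $y_q(t)\ge y_{q'}(t)+g_i(t)-1$ and $y_q(t)\ge y_{q''}(t)-g_i(t)$ |

Finally, we require $y_{q_0}(N)+y'_{q_0}(N)\le1$.

Concatenate all tracks into one vector $y$ of length $H\ge4\Lambda$. Let $z(t)$ stand for $y(t)$, and $z(H+t)$ for $1-y(t)$. Write each equation as two inequalities. Then every inequality says that a sum of at most four distinct entries of $z$, at most two of them from the second half, is at most $0$, $1$, or $2$. In each family of inequalities, $t$ ranges over an interval. Together with the first rule, we obtain a pattern system with a constant number of rules.

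*The case $w\notin\mathcal L$.* Put $y_q=y'_q=\operatorname{val}(q,\cdot)$ and give each $g_i$ its intended values. Since $\operatorname{val}(q_0,N)\le1/2$, this is a solution.

*The case $w\in\mathcal L$.* Suppose that $z$ is an $\varepsilon$-solution with $\varepsilon=H^{-4}$, and let $y$ be its first half. The first rule and $\sum_t z(t)=H$ imply $z(t)+z(H+t)\ge1-H\varepsilon$. Hence $y$ satisfies each inequality above up to an error of $\varepsilon':=3H\varepsilon$. In particular, every $g_i(t)$ is within $\Lambda\varepsilon'$ of its intended value.

Consider a reachable configuration $(q,t)$ from which all runs stop within $\ell$ steps. By induction on $\ell$,

$$y_q(t)\ge\operatorname{val}(q,t)-(\ell+1)(\Lambda+1)\varepsilon'.$$

Indeed, a zero test adds at most $(\Lambda+1)\varepsilon'$ to the larger error of its successors, and every other instruction adds at most $\varepsilon'$.

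The final requirement gives $y_{q_0}(N)\le1/2+\varepsilon'$, whereas $\operatorname{val}(q_0,N)\ge2/3$. Therefore

$$\frac16\le\bigl((Q+1)(\Lambda+1)+1\bigr)\varepsilon'\le\frac{H^2}4\cdot3H^{-3}=\frac3{4H},$$

a contradiction. □

### 4.2 Time windows

**Lemma 8.** *From a pattern system one can compute in polynomial time a switch with at most $6\rho+2$ real jobs and $B=14H(\rho+1)$. It is strongly open if the system has a solution, and locked otherwise.*

*Proof.* The capacity is $H$, and $\tau:=6H$. Job $s$ has length and requirement $1$. We write $Y:=S_s\in[0,6H]$. A fixed job saturates the resource during $[2H,6H)$.

For rule $k$, put $c_k:=14Hk$ and introduce the following jobs, positioned by minimal and maximal time lags:

- a fixed job that occupies $H-b_k$ units during $[c_k,c_k+h_k)$;
- a *filler* of length $h_k$ and requirement $b_k$ that starts at $c_k-6H+Y$;
- for each $a\in A_k$, a *probe* of length $1$ and requirement $H$ that starts at $c_k-a+Y$.

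These jobs are processed within $[c_k-6H,c_k+6H+1)$, where no other job can be. For $Y=6H$, the filler coincides with the fixed job, and the probes come later, in distinct periods. This schedule is feasible, so we have a switch.

In an integral admissible random schedule, surely $Y<2H$ or $Y=6H$. Let $\pi:=\Pr[Y<2H]$. If $Y<2H$, the filler is complete by $c_k-2H$, which is before any probe of rule $k$ can start. Hence the resource constraint in period $c_k+t$, for $0\le t<h_k$, reads

$$H-b_k+(1-\pi)b_k+H\sum_{a\in A_k}\Pr[Y=a+t]\le H. \tag{7}$$

If $\pi>0$, then (7) says that $z(t):=H\Pr[Y=t]/\pi$, $0\le t<2H$, is a solution. So the switch is locked when no solution exists.

Conversely, given a solution $z$, let $\Pr[Y=t]=z(t)/H$. Then $\pi=1$, and (7) holds. In every period that is not covered by a fixed job, the expected load is at most $4\le H$, because $z\le1$. So the switch is strongly open. □

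*Proof of Theorem 2.* Apply Lemmas 7 and 8, and let $c:=6\rho+3$. Apply Lemma 6 with $m=\lceil n/2-c\rceil$ in variant (a), or with $m=n-c$ in variant (b). Choose $p:=m(B+2m)+1$, and pad the instance to $n$ real jobs.

If $w\notin\mathcal L$, then $LB_s\le B+p+2m$. If $w\in\mathcal L$, then

$$LB_s=B+(m+1)p>m(B+p+2m).$$

Thus an approximation within a factor $m$ decides $\mathcal L$.

For fixed $n$, the instance has encoding length $O(|w|)$ and horizon $T=O(H)$, where $H=2^{O(|w|)}$ does not depend on $n$. So if $\gamma$ is a sufficiently small absolute constant, an algorithm with the stated running time would decide $\mathcal L$ in time $O(2^{|w|})$. □

### 4.3 Ordinary precedence constraints

Without maximal time lags, the probes cannot be tied together rigidly. Instead, we use a second chain to keep the first one from stretching. This is where the tolerance in Lemma 7 is needed.

*Proof of Theorem 3.* Take the system of Lemma 7. For the two extra indices $k=0$ and $k=\rho+1$, put $(A_k,h_k,b_k):=(\{0\},2H,1)$. Let $c_k:=5H(k+1)$ and $C:=5H(\rho+3)$. The capacity is $H$, and the horizon is $3C$.

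We describe each chain by the positions its jobs take when it is processed from time $0$ without idle time. All remaining parts of a chain are filled with jobs that need no resource.

- The first chain has length $C-2H+1$. It has a unit job with requirement $H$ at time $c_k-a$, for all $k=0,\dots,\rho+1$ and $a\in A_k$.
- The second chain has the same length. It has such jobs only at $c_0$ and $c_{\rho+1}$.
- The third chain has length $C$. For each $k$, it has a job with requirement $H-b_k$ during $[c_k,c_k+h_k)$.

The number of jobs is bounded by a constant, and $C$ is the critical path bound. Processing the chains one after the other is feasible within the horizon.

Suppose that $z$ is a solution. Delay the first chain by $t$ with probability $z(t)/H$, and the second chain by $t$ with probability $(1-z(t))/H$, for $0\le t<2H$. Do not delay the third chain. The unit jobs of index $k$ stay within $(c_k-2H,c_k+2H)$. Their expected load is at most $b_k$ during $[c_k,c_k+h_k)$, and at most $4$ elsewhere. Hence $LB_s=C$.

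Conversely, suppose that $LB_s\le C+H^{-8}$. An optimal integral random schedule then has makespan $C$ with probability at least $1-H^{-8}$. Condition on this event. The expected loads are now at most $H+\varepsilon$, where $\varepsilon:=H^{-6}$. The third chain has no delay. In the other two chains, the delays lie in $\{0,\dots,2H-1\}$ and do not decrease along the chain.

Let $Y_0\le Y_1$ be the delays of the unit jobs of index $0$ and $\rho+1$ in the first chain. Let $Y'_0\le Y'_1$ be those in the second chain. The resource constraints give

$$\Pr[Y_i=t]+\Pr[Y'_i=t]\le(1+\varepsilon)/H\qquad(i=0,1;\ 0\le t<2H).$$

Multiply by $2H-1-t$ for $i=0$ and by $t$ for $i=1$, and add all these inequalities. This yields

$$\mathbb E[Y_1-Y_0]+\mathbb E[Y'_1-Y'_0]\le2\varepsilon(2H-1).$$

Thus $\Pr[Y_0\ne Y_1]\le4H\varepsilon$. If $Y_0=Y_1$, all resource-consuming jobs of the first chain have the same delay. Therefore $z(t):=H\Pr[Y_0=t\mid Y_0=Y_1]$ satisfies

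$$\sum_{a\in A_k}z(a+t)\le\frac{b_k+\varepsilon}{1-4H\varepsilon}\le b_k+25H\varepsilon\le b_k+H^{-4}$$

for all rules $k$ and $0\le t<h_k$. So $z$ is an $H^{-4}$-solution.

By Lemma 7, $LB_s=C$ if $w\notin\mathcal L$, and $LB_s>C+H^{-8}$ if $w\in\mathcal L$. The relative gap is $2^{-O(|w|)}$, which gives the second assertion as in the proof of Theorem 2.

For the first assertion, multiply all time data by $\mu:=(3CH^8)^{\lceil1/\delta\rceil}$. The encoding length remains $O(|w|)$. The horizon becomes $T=3C\mu$, and the gap exceeds $\mu H^{-8}\ge T^{1-\delta}$. □

## 5 Conclusions

We have determined, asymptotically, how much the minimum cut bound can gain over the weak relaxation. Without deadlines the factor is at most $3$. With deadlines it is $n/2+o(n)$ for any fixed number of resources, and $n-O(1)$ in general. The same two factors limit every deterministic polynomial-time algorithm. Hence a running time that grows with a power of the horizon is unavoidable for any deterministic method that always comes close to this bound.

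These are worst-case statements. The constructions use long jobs and widely differing resource requirements, so they do not conflict with the small differences observed on benchmark instances. Our analysis also does not cover relaxations strengthened by further valid inequalities.

Two quantities remain undetermined. One is the true size of the lower-order term in Lemma 5. The other is the worst-case ratio for projects without deadlines and with horizon at least $C+E$, which lies between $5/4$ and $2$.
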